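\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Dc}{\mathcal{D}^{\mathrm{crit}}}
\newcommand{\Jc}{J_{\mathrm{crit}}}
\newcommand{\mc}{m_{\mathrm{crit}}}

\title{\bf Identification and Stability for Mixed Bellman Residuals
via Elementary Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A target policy can be evaluated from logged data by testing a mixture of
one-step and two-step Bellman residuals against critic functions. Biswas, Li
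and Zhu support this method with an identification theorem and a finite-sample
stability bound. We give simpler, self-contained proofs of both under the
original assumptions. Identification follows from one identity and one critic.
For stability, we encode the entire moment function in a single Euclidean
vector and apply the triangle inequality to the square root of the objective.
The two applications of the matrix Bernstein inequality in the original proof
are replaced by a short calculation with a scalar convex function, which we
give in full. The resulting bound is also stronger: it has explicit constants,
has no dimension factor, and improves to order $1/n$ when the optimal objective
value is of that order.
\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of one policy when the available
data were collected under another. A natural approach is to make the Bellman
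residual small \citep{baird1995}. Since the squared residual involves the square
of a conditional expectation, many estimators work with linear moments of the
residual, indexed by critic functions \citep{antos2008,feng2019,uehara2020}.

The Mixed-AC method of \citet{biswas2026} applies this idea to a convex
combination of one-step and two-step residuals, with a critic learned on a
separate sample. It comes with two guarantees. Their Theorem~3.1 shows that the
population moments identify the value function. Its proof tests the positive
and negative parts of the residual separately and then appeals to a contraction
proposition for the mixed operator. Their Proposition~3.2 bounds the excess
population objective of the fitted estimator. Its proof controls a random vector
and a random matrix by two applications of the rectangular matrix Bernstein
inequality, which \citet{tropp2015} derives from Lieb's concavity theorem. We
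know of no other proofs of these two statements.

Our tools have close precedents. \citet{pires2012} study noisy linear systems by
perturbing an unsquared loss. Their Section~4 also observes that the rank-one
matrices of least-squares temporal difference learning can be treated as vectors
under the Frobenius norm. They use an unsquared penalty, keep the vector and
matrix errors separate, and take concentration as an input. \citet{feng2021}
apply a Hilbert-space martingale inequality to the square root of the kernel
Bellman loss, and \citet[Appendix~E]{amortila2026} analyze a constrained
unsquared loss for linear OPE. Dimension-free concentration for vectors is
classical \citep{kallenberg1991,pinelis1994}.

In this paper, we reprove both guarantees using the fact that the mixed residual
is affine in the value function. First, we express the population residual as a
linear function of the value error, from which all parts of the identification
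theorem follow. Second, we represent the empirical moment, for all parameter
values at once, by an average of bounded Euclidean vectors. Stability then
follows from one tail bound and the triangle inequality. We prove the tail bound
as well, so no result of \citet{biswas2026} and no concentration inequality
other than Markov's is assumed.

\section{Background and Notation}

Consider a Markov decision process
$(\mathcal S,\mathcal A,\mathbf P,R,\gamma)$ with $0<\gamma<1$, a target policy
$\pi$, and a behavior policy $\pi_b$. Write $\mu_b$ for the law of a logged
current state. All functions are measurable, and $\|\cdot\|_\infty$ is the
supremum over $\mathcal S$. For a vector or a matrix, $\|\cdot\|$ is the square
root of the sum of its squared entries. Thus $\|xy^\top\|=\|x\|\,\|y\|$ and
$\|Mx\|\le\|M\|\,\|x\|$.

\begin{assumption}[Bounded rewards]\label{ass:reward}
For some $R_{\max}>0$, we have $|R|\le R_{\max}$ on
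$\mathcal S\times\mathcal A$.
\end{assumption}

Let $r_\pi(s)$ be the expected reward at $s$ under $\pi$, and let
$(Pf)(s)=\E_\pi[f(S_{t+1})\mid S_t=s]$, so that
$\|Pf\|_\infty\le\|f\|_\infty$. The Bellman operator and the value function are
\[
\T_\pi V=r_\pi+\gamma PV,
\qquad
V^\pi=\sum_{k\ge0}\gamma^kP^kr_\pi .
\]
Under Assumption~\ref{ass:reward} the series converges uniformly. Hence $V^\pi$
is bounded, and shifting the index gives $\T_\pi V^\pi=V^\pi$.

\section{Methodology}

We begin with the population residual and identification, and then turn to the
learned critic and the estimator. The definitions and assumptions are those of
\citet{biswas2026}.

\subsection{Mixed Bellman Residual}

For $\alpha\in[0,1]$ and a bounded function $V$, the mixed residual is
\[
\delta_V^\alpha=(1-\alpha)\,\T_\pi V+\alpha\,\T_\pi(\T_\pi V)-V .
\]
Let $e=V-V^\pi$ be the value error. Then $\T_\pi V=V^\pi+\gamma Pe$ and
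$\T_\pi(\T_\pi V)=V^\pi+\gamma^2P^2e$, so
\begin{equation}\label{eq:identity}
\delta_V^\alpha=(1-\alpha)\gamma Pe+\alpha\gamma^2P^2e-e .
\end{equation}

\subsection{Minimax Formulation}

A critic $h$ tests the residual through
$\mathcal L(V,h)=\E_{S\sim\mu_b}[h(S)\delta_V^\alpha(S)]$, and the minimax method
seeks a $V$ for which the largest value of $\mathcal L^2(V,h)$ is small. The
following is Theorem~3.1 of \citet{biswas2026}. We omit their hypothesis
$\delta_V^\alpha\in L^1(\mu_b)$, which holds automatically.

\begin{theorem}[Identification]\label{thm:ident}
Under Assumption~\ref{ass:reward}, the following are equivalent for any bounded
measurable $V$:
\begin{itemize}
\item[(i)] $\mathcal L(V,h)=0$ for all bounded measurable $h$;
\item[(ii)] $\delta_V^\alpha=0$ holds $\mu_b$-almost everywhere.
\end{itemize}
Both hold for $V=V^\pi$. If $\delta_V^\alpha$ is continuous and $\mu_b$ has full
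support, then either one implies $V=V^\pi$.
\end{theorem}

The proof, given in Appendix~\ref{app:ident}, combines \eqref{eq:identity} with
two familiar devices: using the residual as its own critic, and the
supremum-norm argument of discounted dynamic programming \citep{blackwell1965}.

\subsection{Adaptive Critic Representation}

Fix a feature map $\phi:\mathcal S\to\mathbb R^d$. A critic-construction sample
$\Dc$ is used to fit predictors
$\widehat m_1,\widehat m_2:\mathcal S\to\mathbb R^d$ of the features one and two
steps ahead. The critics are the linear functions of
\[
\widehat z(s)=\bigl(\phi(s),\ \gamma\widehat m_1(s),\
\gamma^2\widehat m_2(s)\bigr)\in\mathbb R^{3d}.
\]
From now on, probabilities and expectations are conditional on $\Dc$, so
$\widehat z$ is a fixed function.

\begin{assumption}[Bounded features and predictors]\label{ass:features}
There are finite constants $B_\phi>0$, $B_{m,1}$ and $B_{m,2}$ with
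$\|\phi(s)\|\le B_\phi$ and $\|\widehat m_j(s)\|\le B_{m,j}$ for all $s$ and
$j=1,2$.
\end{assumption}

The only property of the critic that we need is
\begin{equation}\label{eq:BZ}
\|\widehat z(s)\|\le B_Z
:=\bigl(B_\phi^2+\gamma^2B_{m,1}^2+\gamma^4B_{m,2}^2\bigr)^{1/2}.
\end{equation}

\subsection{Estimation}

The fitting sample is independent of $\Dc$ and consists of $n$ independent
tuples $O_1,\dots,O_n$ of the form $O=(S,A,R,S',A',R',S'')$, generated under
$\pi_b$.

\begin{assumption}[Overlap and bounded ratios]\label{ass:ratios}
For each $s$, $\pi(\cdot|s)\ll\pi_b(\cdot|s)$. Moreover, almost surely,
\[
\rho_0:=\frac{\pi(A|S)}{\pi_b(A|S)}\le\bar\rho,
\qquad
\rho_{01}:=\rho_0\,\frac{\pi(A'|S')}{\pi_b(A'|S')}\le\bar\rho_2 .
\]
\end{assumption}

Take $V_\theta=\theta^\top\phi$ with $\theta$ in the ball
$\Theta=\{\theta:\|\theta\|\le R_\theta\}$. The importance-weighted mixed
residual is
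\begin{align*}
r_\alpha(\theta;O)={}&\rho_0R+\alpha\gamma\rho_{01}R'
+(1-\alpha)\{\gamma\rho_0V_\theta(S')-V_\theta(S)\}\\
&+\alpha\{\gamma^2\rho_{01}V_\theta(S'')-V_\theta(S)\}.
\end{align*}
It is affine in $\theta$. Since $|V_\theta|\le R_\theta B_\phi$, bounding each
term gives, almost surely,
\begin{equation}\label{eq:Br}
\begin{split}
\max_{\theta\in\Theta}|r_\alpha(\theta;O)|\le B_r
:={}&(\bar\rho+\alpha\gamma\bar\rho_2)R_{\max}\\
&+R_\theta B_\phi\bigl[(1-\alpha)(1+\gamma\bar\rho)
+\alpha(1+\gamma^2\bar\rho_2)\bigr].
\end{split}
\end{equation}
For $\lambda\ge0$, the moments and objectives of Mixed-AC are
\begin{align*}
\widehat m(\theta)&=\frac1n\sum_{i=1}^n\widehat z(S_i)\,r_\alpha(\theta;O_i),
&\widehat J(\theta)&=\|\widehat m(\theta)\|^2+\lambda\|\theta\|^2,\\
\mc(\theta)&=\E\,\widehat m(\theta),
&\Jc(\theta)&=\|\mc(\theta)\|^2+\lambda\|\theta\|^2 .
\end{align*}

\paragraph{Concentration.}
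Randomness enters the analysis only through the next inequality.

\begin{proposition}[Vector Concentration]\label{prop:tail}
Let $X_1,\dots,X_n$ be independent mean-zero random vectors in a Euclidean
space, with $\|X_i\|\le1$ almost surely. Then, for every $t>0$,
\[
\mathbb P\bigl(\|X_1+\dots+X_n\|\ge nt\bigr)\le2\exp(-nt^2/2).
\]
\end{proposition}

This is a special case of \citet[Theorem~3.5]{pinelis1994}, and
Appendix~\ref{app:tail} proves it from scratch. The proof uses Pinelis's
hyperbolic cosine together with the chord argument of \citet{hoeffding1963},
applied to the squared norm. \citet{juskevicius2026} use an affine majorant of
the same kind for a wider class of functions.

\paragraph{Finite-Sample Stability.}
The square root of the objective, ridge term included, is a Euclidean norm. A
perturbation of the moment therefore changes it by at most the size of that
perturbation, which leads to the following bound.

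\begin{proposition}[Finite-Sample Stability]\label{prop:stab}
Let Assumptions~\ref{ass:reward}--\ref{ass:ratios} hold and let
$\delta\in(0,1)$. Put $B=B_ZB_r$, $\ell=\log(2/\delta)$ and
$J^\star=\inf_{\theta\in\Theta}\Jc(\theta)$. Conditional on $\Dc$, with
probability at least $1-\delta$, every
$\widehat\theta\in\argmin_{\theta\in\Theta}\widehat J(\theta)$ satisfies
\begin{equation}\label{eq:root}
\sqrt{\Jc(\widehat\theta)}\le\sqrt{J^\star}+8B\sqrt{\frac{\ell}{n}},
\end{equation}
and consequently
\begin{equation}\label{eq:squared}
\Jc(\widehat\theta)\le J^\star
+64\,B_Z^2B_r^2\left\{\sqrt{\frac{\ell}{n}}+\frac{\ell}{n}\right\}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:stab}. Proposition~3.2 of \citet{biswas2026}
is \eqref{eq:squared} with an unspecified universal constant in place of $64$
and with the larger quantity $\log(8d/\delta)$ in place of $\ell$. It therefore
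follows for all $n$, $d$ and $\delta$. Inequality \eqref{eq:root} says more when
$J^\star$ is small: it gives
$\Jc(\widehat\theta)\le2J^\star+128B^2\ell/n$, which is of order $1/n$ whenever
$J^\star$ is.

\section{Comparison}

Table~\ref{tab:compare} lists what each proof requires. The original
identification proof is already elementary, so the gain there is modest: the
case split and the separate fixed-point analysis of the mixed operator
disappear. For stability, the original proof leaves its hardest step to a cited
theorem on random matrices. The present proof needs no such theorem, and it is
shorter even with the proof of its tail bound included.

\begin{table}[ht]
\centering
\caption{Ingredients of the original and present proofs.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
 & \citet{biswas2026} & This paper\\
\midrule
\multicolumn{3}{l}{\textbf{Identification}}\\
Critics tested & two indicators & the residual itself\\
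Uniqueness & contraction proposition & one inequality from \eqref{eq:identity}\\
\midrule
\multicolumn{3}{l}{\textbf{Stability}}\\
Random sums & two, with a union bound & one\\
Variance proxies & two & none\\
Tail bound & matrix Bernstein (cited) & Proposition~\ref{prop:tail} (proved)\\
Underlying fact & Lieb's concavity theorem & convexity of $\cosh\sqrt y$\\
Logarithmic factor & $\log(8d/\delta)$ & $\log(2/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

The reason matrix concentration can be avoided is that each observation
contributes a matrix of rank at most one. Its operator and Frobenius norms
coincide, so it can be treated as an ordinary vector with the same bound.

\section{Conclusion}

We gave elementary proofs of the identification theorem and the stability bound
for Mixed-AC, and removed the dimension factor from the latter. The stability
argument uses only that the critic is bounded and that the residual is bounded
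and affine in the parameter. As in the original result, the bound concerns the
objective, with independent tuples and exact importance ratios. It does not
address value error under a restricted critic class, or estimated and
self-normalized ratios.

\appendix

\section{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

\begin{proof}
By \eqref{eq:identity}, $\delta_V^\alpha$ is bounded, and it is zero when
$V=V^\pi$. Taking $h=\delta_V^\alpha$ in (i) gives
$\E_{\mu_b}[(\delta_V^\alpha)^2]=0$, which is (ii). Conversely, under (ii) the
integrand $h\delta_V^\alpha$ vanishes almost everywhere.

If (ii) holds, $\delta_V^\alpha$ is continuous and $\mu_b$ has full support,
then the open null set $\{\delta_V^\alpha\ne0\}$ is empty. Now
\eqref{eq:identity} gives
\[
\|e\|_\infty=\|(1-\alpha)\gamma Pe+\alpha\gamma^2P^2e\|_\infty
\le\gamma\|e\|_\infty<\infty,
\]
so $e=V-V^\pi=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

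\begin{proof}
The function $f(y)=\cosh\sqrt y=\sum_{j\ge0}y^j/(2j)!$ is increasing and convex
on $[0,\infty)$. For a fixed vector $x$,
\[
\|x+tX_k\|^2\le Y:=\|x\|^2+2t\langle x,X_k\rangle+t^2 .
\]
The variable $Y$ lies in the interval $[(\|x\|-t)^2,(\|x\|+t)^2]$, and its mean
is the midpoint. Bounding $f$ by its chord on this interval gives
\[
\E\cosh\|x+tX_k\|\le\E f(Y)
\le\frac{\cosh(\|x\|-t)+\cosh(\|x\|+t)}{2}
=\cosh\|x\|\,\cosh t .
\]
Apply this for $k=n,\dots,1$, conditionally on $X_1,\dots,X_{k-1}$ and with
$x=t(X_1+\dots+X_{k-1})$. We obtain
\[
\E\cosh\bigl(t\|X_1+\dots+X_n\|\bigr)\le(\cosh t)^n\le\exp(nt^2/2),
\]
where the last step uses $(2j)!\ge2^jj!$. By Markov's inequality, the
probability in question is at most
$\exp(nt^2/2)/\cosh(nt^2)\le2\exp(-nt^2/2)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

\begin{proof}
Parametrize $\Theta$ by $\theta=R_\theta v$ with $\|v\|\le1$, and write the
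affine residual as $r_\alpha(R_\theta v;O_i)=b_i+a_i^\top v$. By \eqref{eq:Br},
\[
\|(b_i,a_i^\top)\|\le|b_i|+\|a_i\|
=\max_{\|v\|\le1}|b_i+a_i^\top v|\le B_r .
\]
Together with \eqref{eq:BZ}, this shows that the independent matrices
$W_i=\widehat z(S_i)\,(b_i,a_i^\top)$ satisfy $\|W_i\|\le B$. Regard them as
vectors, and apply Proposition~\ref{prop:tail} with $X_i=(W_i-\E W_i)/(2B)$ and
$t=\sqrt{2\ell/n}$. With probability at least $1-\delta$, for all
$\theta\in\Theta$ at once,
\[
\|\widehat m(\theta)-\mc(\theta)\|
=\frac{2B}{n}\left\|\sum_{i=1}^nX_i\binom{1}{v}\right\|
\le2Bt\sqrt2=4B\sqrt{\frac{\ell}{n}}=:\varepsilon .
\]

The square roots of $\widehat J(\theta)$ and $\Jc(\theta)$ are the norms of
$(\widehat m(\theta),\sqrt\lambda\,\theta)$ and
$(\mc(\theta),\sqrt\lambda\,\theta)$, so on this event they differ by at most
$\varepsilon$. Hence, for every $\theta\in\Theta$,
\[
\sqrt{\Jc(\widehat\theta)}
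\le\sqrt{\widehat J(\widehat\theta)}+\varepsilon
\le\sqrt{\widehat J(\theta)}+\varepsilon
\le\sqrt{\Jc(\theta)}+2\varepsilon .
\]
Taking the infimum gives \eqref{eq:root}. Finally,
$J^\star\le\Jc(0)=\|\mc(0)\|^2\le B^2$, so squaring \eqref{eq:root} yields
\[
\Jc(\widehat\theta)\le J^\star+16B^2\sqrt{\frac{\ell}{n}}+64B^2\frac{\ell}{n},
\]
which implies \eqref{eq:squared}.
\end{proof}

\end{document}
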